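\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\begin{document}

\begin{center}
{\LARGE\textbf{Sharp Stability Exponents for Shadow Prices of Information in Smooth, Strongly Concave Teams}\par}
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\textbf{Abstract.} Evstigneev, Vanaei and Zhitlukhin constructed integrable Lagrange multipliers for the information constraints of convex teams with partially ordered agents. We ask when existence can be improved to Lipschitz dependence on the objective in $L_p$, $1<p<\infty$. The objective is the expectation of a smooth, strongly concave payoff with condition number at most $K$, and no constraint links the decisions of different agents. For every finite partial order, a variational formula gives the exact range of $p$ in which a Lipschitz bound holds over all such payoffs and all compatible information structures. For bounds depending on the order only through its width, the formula is elementary. In multistage stochastic programming, a bound independent of the horizon holds if and only if $|1-2/p|<2\sqrt K/(K+1)$. Under the opposite strict inequality, the best constant grows at least exponentially with the horizon. The counterexamples also determine the critical H\"older exponent of the multipliers in $L_1$ and, for unconstrained decisions, their critical moment.
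\medskip

\textbf{Keywords} \ Team decision problems, Stochastic programming, Shadow prices of information, Stability, Partially ordered time

\textbf{Mathematics Subject Classification -- MSC2020:} 90C15, 90C31, 90C46, 93E20
\end{quotation}

\section{Introduction}

\textbf{1. Shadow prices of information.} A decision that must be taken on partial information is subject to a linear constraint, and this constraint has a price. The duality theory of such prices goes back to Rockafellar and Wets \cite{RW}. Pennanen and Perkki\"o \cite{PP1,PP2} extended it to unbounded strategies and to general spaces of random variables. Evstigneev, Klein Haneveld and Mirman \cite{EKM} used the prices to design insurance. In these works information is described by a single filtration.

Evstigneev, Vanaei and Zhitlukhin \cite{EVZ} replaced the filtration by a family of $\sigma$-algebras indexed by a finite partially ordered set $T$ of agents. They obtained multipliers in $L_1$, with the same conclusion for every order. We study how far this conclusion can be strengthened. Do the multipliers have higher moments, and do they respond proportionally to a change in the objective? The answers turn out to depend on the order.

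\textbf{2. Earlier estimates.} For smooth, strongly concave payoffs, Lipschitz stability in $L_2$ follows from the Hilbert space argument used in team theory since Radner \cite{Radner}. Quadratic games with general information are studied by Lambert et al.\ \cite{LMO}. Bergemann and Morris \cite{BM} describe the first and second moments that information can produce in Gaussian models. For the stability of optimal values in multistage programs see Heitsch et al.\ \cite{HRS}, and for the influence of rare events in Bayesian games see Kajii and Morris \cite{KM}. To our knowledge, the range of $L_p$ stability has not been determined for teams or, uniformly in the horizon, for stochastic programs.

The closest analogue is in the theory of elliptic equations with measurable coefficients. Meyers \cite{Meyers} proved gradient estimates for $p$ near $2$, and the sharp planar exponents come from the work of Astala \cite{Astala}. Our upper bounds adapt the method of power-type test functions and angle conditions, cf.\ Cialdea and Maz'ya \cite{CM} and Carbonaro and Dragi\v cevi\'c \cite{CD}. The lower bounds draw on two other ideas. One is to obtain an information structure by separation, as Nau and McCardle \cite{NM} do for correlated equilibria. The other is the scale invariance behind the two-envelope paradox, see Nalebuff \cite{Nalebuff}.

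\textbf{3. Stability and the order of agents.} We consider expected payoffs that are smooth and strongly concave, with condition number at most $K$, and we constrain each agent's decision separately. To the order $T$ and an exponent $p$ we attach a number $\gamma_T(p)$, defined without probability. It measures how closely a nonanticipative vector field, homogeneous of degree $p-1$, can follow the radial direction. The multipliers satisfy a Lipschitz bound in $L_p$ over all models on $T$ if and only if $\gamma_T(p)>(K-1)/(K+1)$.

We compute $\gamma_T$ for chains and for static teams, and we find its infimum over all orders of a given width. This separates teams from stochastic programs. For a single decision maker the stability constant is finite at each horizon, although it may grow exponentially. For two decision makers who need not communicate, it can be infinite at a finite horizon, even when the static team with the same $K$ and $p$ is stable.

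The main theorems are stated in Section 2 and proved in Section 3. Section 4 derives their consequences for moments, for continuity in $L_1$ and for insurance. Standard tools are listed in the Appendix.

\section{Model and results}

\textbf{1. The model.} Let $(T,\preccurlyeq)$ be a finite non-empty partially ordered set. Its \textit{width} is the largest number of pairwise incomparable elements. An \textit{information structure} on $T$ is a probability space $(\Omega,\mathcal F,P)$ with $\sigma$-algebras $\mathcal F_t\subseteq\mathcal F$ such that $\mathcal F_t\subseteq\mathcal F_s$ whenever $t\preccurlyeq s$.

Agent $t$ chooses a point of a finite-dimensional Euclidean space $V_t$. On $V=\prod_tV_t$ we use the norm $|a|=(\sum_t|a_t|^2)^{1/2}$, and we write $a^t=(a_i)_{i\preccurlyeq t}$. For a random vector $y$ in $V$, put
\[
\|y\|_p=(E|y|^p)^{1/p},\qquad \Pi y=(E_ty_t)_{t\in T},\qquad E_t=E(\,\cdot\mid\mathcal F_t).
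\]
We call $y$ \textit{adapted} if each $y_t$ is $\mathcal F_t$-measurable. The adapted elements of $L_p$ form a closed subspace $H_p$. Throughout, $1<p<\infty$, $p'=p/(p-1)$ and $0<k<1$.

A \textit{$k$-model} on $T$ consists of an information structure, spaces $V_t$, sets $A_t(\omega)\subseteq V_t$ and a payoff $f(\omega,a)$ with the following properties.

\begin{itemize}
\item[(A)] The sets $A_t(\omega)$ are non-empty, closed, convex and uniformly bounded, and $\omega\mapsto A_t(\omega)$ is $\mathcal F_t$-measurable.

\item[(B)] The payoff is measurable in $\omega$ and differentiable in $a\in V$. The functions $f(\cdot,0)$ and $\nabla f(\cdot,0)$ are bounded, and
\[
|\nabla f(\omega,\tilde a)-\nabla f(\omega,a)-(a-\tilde a)|\le k|a-\tilde a|\qquad(a,\tilde a\in V).
\]
\end{itemize}
If the eigenvalues of $-\nabla^2f$ lie in $[1,K]$, then $2f/(K+1)$ satisfies the last inequality with
\[
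k=\frac{K-1}{K+1}.
\]
Thus $k$ encodes the condition number $K$. For a bounded random vector $b$ in $V$, consider the following problem.

\medskip
($\mathcal P_b$) Maximize $E[f(\omega,x)+b\cdot x]$ over adapted $x$ such that $x_t\in A_t$ a.s.\ for all $t$.
\medskip

This is the problem of \cite{EVZ} with an integral functional and no material constraints. The reason for omitting them is given at the end of this section.

\textbf{2. Multipliers.} Let $\bar x$ solve ($\mathcal P_b$). A \textit{multiplier} is an integrable $q$ such that $\Pi q=0$ and, almost surely, $\bar x(\omega)$ maximizes
\[
f(\omega,a)+(b(\omega)+q(\omega))\cdot a
\]
over $a\in\prod_tA_t(\omega)$. This is the almost sure relaxation of \cite[Theorems 2 and 4]{EVZ}, with the conditional mean of each $q_t$ subtracted.

\textbf{Proposition 1.} \textit{In a $k$-model, problem $(\mathcal P_b)$ has an a.s.\ unique solution $x(b)$, and}
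\begin{equation}
q(b)=\Pi G(b)-G(b),\quad\text{\textit{where }}G(b)=\nabla f(x(b))+b,\label{q}
\end{equation}
\textit{is a multiplier. It is the only one if each $x_t(b)$ is a.s.\ interior to $A_t$.}

\textbf{Definition.} The \textit{stability constant} $C_T(p,k)\in[0,\infty]$ is the least $C$ such that
\begin{equation}
\|q(b)-q(0)\|_p\le C\|b\|_p\label{stab}
\end{equation}
in all $k$-models on $T$ and for all bounded $b$.

Linear perturbations are no loss of generality. If a second payoff $\tilde f$ satisfying (B) has the solution $\tilde x$, then its solution and multiplier are $x(b)$ and $q(b)$ with $b=\nabla\tilde f(\tilde x)-\nabla f(\tilde x)$. All our lower bounds use scalar decisions, quadratic payoffs and interior solutions. Hence no other choice of multipliers can avoid them.

\textbf{3. Nonanticipative fields.} Let $\Psi_p(T)$ be the linear space of continuous maps $\psi:\mathbb R_+^T\to\mathbb R^T$ such that $\psi_t(r)$ depends only on $r^t$ and
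\[
\psi(\lambda r)=\lambda^{p-1}\psi(r)\qquad(\lambda\ge0).
\]
Define
\begin{equation}
\gamma_T(p)=\sup_\psi\ \min_{r\ge0,\ |r|=1}\frac{r\cdot\psi(r)}{|\psi(r)|},\label{gamma}
\end{equation}
where $\psi$ ranges over the elements of $\Psi_p(T)$ that vanish only at $0$. The choice $\psi_t=r_t^{p-1}$ shows that $0<\gamma_T(p)\le1$ and $\gamma_T(2)=1$. By compactness, $k<\gamma_T(p)$ if and only if some $\psi\in\Psi_p(T)$ satisfies
\begin{equation}
\Phi_\psi(r):=r\cdot\psi(r)-k|r|\,|\psi(r)|>0\qquad(r\ne0).\label{field}
\end{equation}
We call such a $\psi$ a \textit{$(p,k)$-field}. Since $\Phi_{\psi+\varphi}\ge\Phi_\psi+\Phi_\varphi$, these fields form a convex cone.

\textbf{4. The main results.} The first theorem treats a fixed order.

\textbf{Theorem 1.} \textit{The constant $C_T(p,k)$ is finite if and only if $k<\gamma_T(p)$. Moreover, $\gamma_T(p)=\gamma_T(p')$, and there is $\alpha=\alpha_T(k)\in(2,\infty]$ such that $C_T(p,k)$ is finite exactly for $\alpha'<p<\alpha$.}

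Here $\infty'=1$. We call $\alpha$ the \textit{critical exponent}. To evaluate it, put
\[
\beta(p)=\frac{2\sqrt{p-1}}p,\qquad
c_w(p)=\min_{R\in\mathbb R_+^w\setminus\{0\}}
\frac{\sum_iR_i^p}{\big(\sum_iR_i^2\big)^{1/2}\big(\sum_iR_i^{2p-2}\big)^{1/2}}.
\]
Note that $c_1(p)=1$. Let $T_{w,m}$ be the union of $w$ mutually incomparable chains with $m$ elements each. It describes $w$ decision makers with perfect recall who act for $m$ periods and need not communicate. The order $T_{w,1}$ is a static team, and $T_{1,m}$ is an $m$-stage stochastic program.

\textbf{Theorem 2.}
\begin{itemize}
\item[(a)] \textit{For a static team, $\gamma_{T_{w,1}}(p)=c_w(p)$.}

\item[(b)] \textit{If $T$ is split into non-empty sets $U$ and $W$, and every element of $U$ precedes every element of $W$, then $\gamma_T=\min(\gamma_U,\gamma_W)$. In particular, $\gamma_T=1$ for every chain.}

\item[(c)] \textit{If $T$ has width $w$, then}
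\[
\beta(p)c_w(p)\le\gamma_T(p)\le c_w(p).
\]
\textit{For $w\ge2$, the numbers $\gamma_{T_{w,m}}(p)$ converge to $\beta(p)c_w(p)$ as $m\to\infty$.}
\end{itemize}

The next theorem concerns bounds that do not deteriorate as the team acts for longer.

\textbf{Theorem 3.} \textit{Let $w\ge1$. The constants $C_T(p,k)$ are bounded over all finite orders $T$ of width at most $w$ if and only if}
\begin{equation}
k<\beta(p)c_w(p).\label{width}
\end{equation}
\textit{If $k>\beta(p)c_w(p)$, then for all sufficiently large $m$}
\[
C_{T_{w,m}}(p,k)\ge e^{cm}\quad\text{\textit{when }}w=1,\qquad
C_{T_{w,m}}(p,k)=\infty\quad\text{\textit{when }}w\ge2,
\]
\textit{where $c>0$ depends only on $p$ and $k$.}

For $w=1$, condition (\ref{width}) reads $|1-2/p|<2\sqrt K/(K+1)$.

\textbf{Remark.} With material constraints, integrability cannot be improved even when $K=1$. Let $T=\{1\prec2\}$, with $\mathcal F_1$ trivial, $\mathcal F_2=\mathcal F$ and $A_t=[-1,1]$. Take any integrable $\zeta\ge1$, impose $a_1\ge0$ and $a_1-a_2/\zeta\ge0$, and put $f=-|a|^2/2-a_1E\zeta+a_2$. The Slater and recourse conditions of \cite{EVZ} hold. Every feasible $x$ has $Ef(x)\le-\|x\|_2^2/2$, so the solution is $0$. Differentiating the Lagrangian at $0$ shows that the second material constraint has the multiplier $\zeta$ and that $q_1=E\zeta-\zeta$.

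\section{Proofs}

\textbf{1. Proof of Proposition 1.} The feasible set is non-empty, closed and convex in $L_2$. The objective is continuous and strongly concave. Hence there is a unique solution, characterized by
\begin{equation}
E\,G(b)\cdot(x-x(b))\le0\quad\text{for all feasible }x.\label{VI}
\end{equation}
Let $x_t$ be the projection of $x_t(b)+E_tG_t(b)$ onto $A_t$. Then $x$ is feasible and
\[
(E_tG_t(b))\cdot(x_t-x_t(b))\ge|x_t-x_t(b)|^2.
\]
By (\ref{VI}), $x=x(b)$. Thus $G(b)+q(b)=\Pi G(b)$ is a.s.\ normal to $\prod_tA_t$ at $x(b)$, and concavity shows that $q(b)$ is a multiplier. At an interior solution, every multiplier must equal $-G(b)$.\hfill$\square$

\textbf{2. Fields give upper bounds.} In this subsection and the next, $w$ is the width of $T$. By (FA1) in the Appendix, the norm of $\Pi$ in $L_p$ is at most $wS_p$, where $S_p$ depends only on $p$.

\textbf{Lemma 1.} \textit{Let $\psi\in\Psi_p(T)$ satisfy $|\psi(r)|\le N$ and $\Phi_\psi(r)\ge\delta>0$ for $|r|=1$. Then in every $k$-model on $T$}
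\begin{equation}
\|x(b)-x(0)\|_p\le(N/\delta)\|b\|_p,\label{xbound}
\end{equation}
\textit{and $C_T(p,k)\le(1+wS_p)(1+2N/\delta)$.}

\textit{Proof.} Put $z=x(b)-x(0)$ and $y=\nabla f(x(0))-\nabla f(x(b))$. These vectors are bounded, $|y-z|\le k|z|$, and $G(b)-G(0)=b-y$.

Fix $t$ and an $\mathcal F_t$-measurable $\phi$ with values in $[0,1]$. Feasibility is preserved if we replace $x_t(b)$ by $x_t(b)-\phi z_t$, or $x_t(0)$ by $x_t(0)+\phi z_t$. Adding the two resulting inequalities (\ref{VI}) gives
\begin{equation}
E\,\phi z_t\cdot(y_t-b_t)\le0.\label{test}
\end{equation}
By scaling and dominated convergence, (\ref{test}) holds for every $\mathcal F_t$-measurable $\phi\ge0$ such that $\phi z_t$ is bounded.

Let $r=(|z_t|)_{t\in T}$. Put $u_t=\psi_t(r)^+z_t/|z_t|$, with $u_t=0$ where $z_t=0$. This vector is bounded. It is $\mathcal F_t$-measurable because $\psi_t$ depends only on $r^t$. So (\ref{test}) yields $Eu\cdot y\le Eu\cdot b$. Since $u\cdot z\ge r\cdot\psi(r)$ and $|u|\le|\psi(r)|$, we have
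\[
u\cdot y\ge u\cdot z-k|z||u|\ge\Phi_\psi(r)\ge\delta|z|^p.
\]
Therefore $\delta E|z|^p\le NE|z|^{p-1}|b|$, and H\"older's inequality gives (\ref{xbound}). The second assertion follows from $q(b)-q(0)=(\Pi-I)(b-y)$ and $|y|\le2|z|$.\hfill$\square$

\textbf{3. Reduction to quadratic payoffs.} Let $D_T(p,k)\in[0,\infty]$ be the least $D$ such that
\begin{equation}
\|z\|_p\le D\|\Pi y\|_p\label{D}
\end{equation}
for all information structures on $T$, all bounded adapted $z$ in $\mathbb R^T$, and all random vectors $y$ with $|y-z|\le k|z|$.

A \textit{$k$-matrix} is a random symmetric matrix $Q$ with $\|Q-I\|\le k$ in the operator norm. By (FA4), the pairs just described are exactly those with $y=Qz$ for a $k$-matrix $Q$. Write $\Lambda=\Pi Q$. On $H_2$ this operator is self-adjoint and invertible, with $\|\Lambda^{-1}\|\le1/(1-k)$.

\textbf{Lemma 2.} \textit{Let $D=D_T(p,k)$.}
\begin{itemize}
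\item[(i)] $D\le(C_T(p,k)+1)/(1-k)$.
\item[(ii)] $D_T(p',k)\le wS_pD$.
\item[(iii)] \textit{If $p>2$ and $D<\infty$, then $D_T(\nu,k)<\infty$ for $2\le\nu\le p$.}
\item[(iv)] \textit{If $k<k_1<1$ and $(k_1-k)wS_pD\le1/2$, then $D_T(p,k_1)\le2D$.}
\end{itemize}

\textit{Proof.} (i) Given $y=Qz$, take $f=-a\cdot Qa/2$, $b=\Pi y$ and $A_t=[-R,R]$ with $R>\sup|z|$. By (\ref{VI}) and (\ref{q}),
\begin{equation}
x(0)=q(0)=0,\qquad x(b)=z,\qquad q(b)=Qz-b.\label{realize}
\end{equation}
Hence $(1-k)\|z\|_p\le\|Qz\|_p\le(C_T(p,k)+1)\|b\|_p$.

(ii) Assume $D<\infty$, and let $y=Qz$ as above. Bounded adapted vectors are dense in $H_p$. So the operators $\Pi(I+\theta(Q-I))$, $0\le\theta\le1$, are bounded below on $H_p$ by $1/D$. By (FA2), $\Lambda$ is invertible on $H_p$, and its inverse has norm at most $D$. For $g\in L_p$, put $h=\Lambda^{-1}\Pi g$. Since $z$ and $h$ are adapted and $Q$ is symmetric,
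\begin{equation}
Ez\cdot g=Ez\cdot Qh=E(\Pi Qz)\cdot h.\label{dual}
\end{equation}
The right-hand side is at most $wS_pD\|\Pi y\|_{p'}\|g\|_p$. Take the supremum over $\|g\|_p\le1$.

(iii) The operator $\Lambda^{-1}\Pi$ is bounded on $L_2$ and on $L_p\subseteq L_2$. The bounds do not depend on $Q$ or on the information structure. By the Riesz--Thorin theorem, the same is true on $L_\nu$. It remains to note that this operator maps $\Pi y$ to $z$.

(iv) If $|y-z|\le k_1|z|$, apply (\ref{D}) to $\tilde y=z+(k/k_1)(y-z)$. Since $|\tilde y-y|\le(k_1-k)|z|$, we get $\|z\|_p\le D\|\Pi y\|_p+\|z\|_p/2$.\hfill$\square$

\textbf{4. A self-similar information structure.} When no field exists, separation produces an example. We write $\chi\{\cdot\}$ for the indicator of an event.

\textbf{Lemma 3.} \textit{Let $k\ge\gamma_T(p)$. There are an information structure on $T$ and random vectors $X=\lambda r$, $Y=\lambda\eta$ in $\mathbb R^T$ such that:}
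\begin{itemize}
\item[(i)] \textit{$\lambda$ is independent of $(r,\eta)$, and $P(\lambda>u)=u^{-p}$ for $u\ge1$;}
\item[(ii)] \textit{$r\ge0$, $|r|=1$, $|\eta-r|\le k$, and $\eta_t=0$ whenever $r^t=0$;}
\item[(iii)] \textit{$\mathcal F_t$ is generated by $\xi_t=X^t\chi\{|X^t|>1\}$;}
\item[(iv)] \textit{$E_tY_t=0$ on $\{|X^t|>1\}$, and $\Pi Y$ is bounded.}
\end{itemize}

\textit{Proof.} Consider the compact set
\[
Z=\{(r,\eta)\in\mathbb R_+^T\times\mathbb R^T:\ |r|=1,\ |\eta-r|\le k\}.
\]
The functions $\eta\cdot\psi(r)$, $\psi\in\Psi_p(T)$, form a linear subspace of $C(Z)$. For fixed $r$, the minimum of such a function over $\eta$ is $\Phi_\psi(r)$. As there is no $(p,k)$-field, the subspace contains no strictly positive function. By (FA3), it is annihilated by a probability measure $\mu$ on $Z$. Taking $\psi$ with one non-zero component, we obtain
\begin{equation}
\int_{\{r^t\ne0\}}\eta_t\,|r^t|^{p-1}g(r^t/|r^t|)\,d\mu=0\label{ann}
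\end{equation}
for every $t$ and every continuous $g$. A finite signed Borel measure on a compact metric space is determined by its integrals of continuous functions. So (\ref{ann}) holds for all bounded Borel $g$. Now replace $\eta_t$ by $0$ where $r^t=0$. This preserves (\ref{ann}) and does not increase $|\eta-r|$, and so gives (ii).

Equip $\Omega=[1,\infty)\times Z$ with the measure $p\lambda^{-p-1}d\lambda\times\mu$, and define $\mathcal F_t$ by (iii). If $t\preccurlyeq s$, then $X^t$ is a subvector of $X^s$, and $\xi_s=0$ implies $\xi_t=0$. Hence $\xi_t$ is a Borel function of $\xi_s$, and $\mathcal F_t\subseteq\mathcal F_s$.

The vector $Y$ is integrable because $p>1$. Let $h$ be a bounded Borel function that vanishes on the closed unit ball. Since $|r^t|\le1$, the substitution $u=\lambda|r^t|$ shows that $EY_th(X^t)$ equals the integral (\ref{ann}) with
\[
g(e)=p\int_1^\infty h(ue)u^{-p}\,du.
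\]
Thus $E_tY_t=0$ on $\{|X^t|>1\}$. On the complement $\{\xi_t=0\}$, the function $E_tY_t$ is constant.\hfill$\square$

For a static team the measure $\mu$ can be written down. Take a unit vector $r$ attaining the minimum $c_w(p)$, project it onto the hyperplane orthogonal to $(r_i^{p-1})$ to get $\eta$, and permute the coordinates of the pair at random. An agent who sees a large $X_t$ then does not know its rank among the coordinates of $X$, as in the two-envelope paradox.

\textbf{5. Proof of Theorem 1.} Suppose that $k\ge\gamma_T(p)$. We show that $D_T(p,k)=\infty$ by truncating the vectors of Lemma 3. For $M>1$, put
\[
\chi_t=\chi\{1<|X^t|\le M\},\quad\chi_*=\chi\{\lambda\le M\},\quad
z_t=\chi_tX_t,\quad v_t=\chi_tY_t.
\]
Then $z$ is bounded and adapted, $\Pi v=0$, and $\|\chi_*X\|_p^p=p\log M$.

Fix $r$ with $r^t\ne0$. As functions of $\log\lambda$, both $\chi_t$ and $\chi_*$ are indicators of intervals of length $\log M$. The intervals differ by a shift of $\log(1/|r^t|)$. By dominated convergence,
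\[
E\,\lambda^p|\chi_t-\chi_*|\,\chi\{r^t\ne0\}
=2p\int_{\{r^t\ne0\}}\min\Big(\log\frac1{|r^t|},\,\log M\Big)d\mu=o(\log M)
\]
as $M\to\infty$. Both $|X_t|$ and $|Y_t|$ are at most $2\lambda\chi\{r^t\ne0\}$. Consequently,
\begin{equation}
\|z-\chi_*X\|_p+\|v-\chi_*Y\|_p=o\big((\log M)^{1/p}\big).\label{small}
\end{equation}
Let $y$ be the point nearest to $v$ in the closed ball with centre $z$ and radius $k|z|$. Since $|Y-X|\le k|X|$,
\[
|y-v|=(|v-z|-k|z|)^+\le|v-\chi_*Y|+2|z-\chi_*X|.
\]
By (\ref{small}), $\|\Pi y\|_p=\|\Pi(y-v)\|_p=o((\log M)^{1/p})$, whereas $\|z\|_p\sim(p\log M)^{1/p}$. Thus $D_T(p,k)=\infty$. Together with Lemmas 1 and 2(i), this proves
\begin{equation}
k<\gamma_T(p)\iff C_T(p,k)<\infty\iff D_T(p,k)<\infty.\label{equiv}
\end{equation}

Lemma 2(ii), applied for every $k$, now gives $\gamma_T(p)=\gamma_T(p')$. The set of $p$ satisfying (\ref{equiv}) therefore contains $2$ and is invariant under $p\mapsto p'$. By Lemma 2(iii), it is an interval.

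It remains to show that this interval is open. Let $\psi$ be a $(p,k)$-field, so that $|\psi_t(r)|\le N|r^t|^{p-1}$ for some $N$. For $\nu>1$, the functions $|r^t|^{\nu-p}\psi_t(r)$, extended by $0$ where $r^t=0$, define an element of $\Psi_\nu(T)$. On the unit sphere they differ from $\psi_t$ by at most $N\max_{0\le u\le1}|u^{\nu-1}-u^{p-1}|$. So they form a $(\nu,k)$-field when $\nu$ is close to $p$.\hfill$\square$

\textbf{6. Long chains.} The next example has only $m$ scenarios.

\textbf{Lemma 4.} \textit{If $k>\beta(p)$, there is $c>0$ such that $D_{T_{1,m}}(p,k)\ge e^{cm}$ for all sufficiently large $m$.}

\textit{Proof.} We have $\beta(2)=1$ and $\beta(p)=\beta(p')$. By Lemma 2(ii), we may therefore assume $p>2$. Fix $\nu\in(2,p)$ with $\beta(\nu)<k$. For $\rho>1$, consider the vectors $u=(\rho^{-l})_{l\ge0}$ and $v=(\rho^{-l(\nu-1)})_{l\ge0}$ in $\ell_2$. As $\rho\downarrow1$,
\[
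\frac{u\cdot v}{|u||v|}=\frac{\sqrt{(1-\rho^{-2})(1-\rho^{-2(\nu-1)})}}{1-\rho^{-\nu}}\longrightarrow\beta(\nu).
\]
Fix $\rho$ for which this ratio is less than $k$. The distance from $u$ to $v^\perp$ is then less than $k|u|$. Finitely supported vectors are dense in $v^\perp$. Hence there are a vector $\eta$ and an integer $L$ such that
\begin{equation}
\eta\cdot v=0,\qquad\eta_l=0\ \ (l\ge L),\qquad
|\eta-u|\le k\Big(\sum_{l<L}u_l^2\Big)^{1/2}.\label{eta}
\end{equation}

Let $m>2L$ and $T=\Omega=\{1,\dots,m\}$. Take $P(j)$ proportional to $\rho^{-j\nu}$, and let $\mathcal F_t$ be generated by $j\mapsto\min(j,t)$. Put $z_t(j)=y_t(j)=0$ for $t>j$. For $t\le j$, put
\[
z_t(j)=\rho^t=\rho^ju_{j-t},\qquad
y_t(j)=\begin{cases}\rho^j\eta_{j-t},&j\ge L,\\ \rho^t,&j<L.\end{cases}
\]
Then $z$ is adapted, and $|y-z|\le k|z|$ by (\ref{eta}). Choose a $k$-matrix $Q$ with $y=Qz$. Below, $\lesssim$ and $\gtrsim$ hide positive factors independent of $m$, $j$ and $t$.

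The function $y_t$ vanishes outside the atom $\{j\ge t\}$ of $\mathcal F_t$. For $L\le t\le m-L$, its expectation is proportional to $\eta\cdot v$, and so $E_ty_t=0$. Thus $\Pi y=b+\tilde b$, where $b$ contains the components with $t<L$ and $\tilde b$ those with $t>m-L$. From $|y_t|\lesssim\rho^t$ and $P(j\ge t)\lesssim\rho^{-t\nu}$ we get
\[
|b|\lesssim1,\qquad\|\tilde b\|_2\lesssim\rho^{m(1-\nu/2)}.
\]
Let $h=\Lambda^{-1}b$. Then $z-h=\Lambda^{-1}\tilde b$, and
\[
|z(j)-h(j)|\le P(j)^{-1/2}\|z-h\|_2\lesssim\rho^j\rho^{-(m-j)(\nu/2-1)}.
\]
Take $j=m-l$, where $l$ is large but independent of $m$. Since $|z(j)|\ge\rho^j$, we have $|h(j)|\ge\rho^j/2$. Hence $\|h\|_p\gtrsim\rho^{m(1-\nu/p)}$, while $\|\Pi Qh\|_p=\|b\|_p\lesssim1$. Apply (\ref{D}) to the pair $(h,Qh)$.\hfill$\square$

\textbf{7. Proof of Theorem 2.} If $U\subseteq T$ carries the induced order, then
\begin{equation}
\gamma_T(p)\le\gamma_U(p).\label{mono}
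\end{equation}
Indeed, a $(p,k)$-field on $T$ gives one on $U$ if we set $r_t=0$ and discard $\psi_t$ for $t\notin U$.

(a) Here every $\psi\in\Psi_p(T)$ has the form $\psi_t=d_tr_t^{p-1}$. Permuting the coefficients $d_t$ preserves (\ref{field}). By averaging, if a $(p,k)$-field exists, then there is one with equal coefficients, and these must be positive. Such a map satisfies (\ref{field}) exactly when $k<c_w(p)$.

(b) By (\ref{mono}) and Theorem 1, it suffices to construct a $(p,k)$-field on $T$, for $p>2$, from $(p,k)$-fields $\psi^U$ and $\psi^W$ on the two parts. Write $r=(r_U,r_W)$ and put $\sigma=|\psi^U(r_U)|/|r_U|$, extended continuously by $0$ at $r_U=0$. The maps
\[
\psi(r)=(\psi^U(r_U),\,\sigma r_W),\qquad\varphi(r)=(0,\,\psi^W(r_W))
\]
belong to $\Psi_p(T)$. We have $|\psi(r)|=\sigma|r|$, and $r\cdot\psi(r)>k\sigma|r|^2$ if $r_U\ne0$. So on the unit sphere $\Phi_\psi\ge0$, with equality only where $r_U=0$. At those points $\Phi_\varphi>0$. By compactness, $\Phi_\psi+\varepsilon\Phi_\varphi$ is positive on the sphere for small $\varepsilon>0$. Hence $\psi+\varepsilon\varphi$ is a $(p,k)$-field. The statement about chains follows by induction.

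(c) The upper bound follows from (a) and (\ref{mono}). For the lower bound, partition $T$ into chains $J_1,\dots,J_w$ by Dilworth's theorem. For $t\in J_i$, put
\[
\tau_t=\sum_{s\in J_i,\ s\preccurlyeq t}r_s^2,\qquad
\psi_t(r)=\frac1{r_t}\int_{\tau_t-r_t^2}^{\tau_t}u^{p/2-1}\,du,
\]
with $\psi_t=0$ if $r_t=0$. The Cauchy--Schwarz inequality gives
\[
\psi_t(r)^2\le\int_{\tau_t-r_t^2}^{\tau_t}u^{p-2}\,du.
\]
In particular, $\psi$ is continuous, and so $\psi\in\Psi_p(T)$. Let $R_i=(\sum_{t\in J_i}r_t^2)^{1/2}$. The intervals of integration for $t\in J_i$ partition $[0,R_i^2]$, whence
\begin{equation}
r\cdot\psi(r)=\frac2p\sum_iR_i^p,\qquad
|\psi(r)|^2\le\frac1{p-1}\sum_iR_i^{2p-2}.\label{sums}
\end{equation}
It follows that
\begin{equation}
r\cdot\psi(r)\ge\beta(p)c_w(p)\,|r|\,|\psi(r)|,\label{angle}
\end{equation}
which proves the lower bound.

Now let $w\ge2$. By (\ref{mono}), $\gamma_{T_{w,m}}(p)$ is non-increasing in $m$. Suppose that a $(p,k)$-field exists on $T_{w,m}$ for every $m$. We must show that $k\le\beta(p)c_w(p)$.

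After averaging over permutations of the chains, the field has the form
\[
(u_1,\dots,u_w)\mapsto(\varphi(u_1),\dots,\varphi(u_w)),\qquad u_i\in\mathbb R_+^m,
\]
with $\varphi\in\Psi_p(T_{1,m})$. Normalize $\varphi$ so that the maximum of $|\varphi|$ on the unit sphere is $1$, attained at $u^*$. For a unit vector $u$, apply (\ref{field}) at the point $(u,\frac k2u^*,0,\dots,0)$. This gives $u\cdot\varphi(u)+(k/2)^p>k(k/2)^{p-1}$, and therefore
\begin{equation}
(k/2)^p\le|\varphi(u)|\le1\qquad(|u|=1).\label{harnack}
\end{equation}
These bounds do not depend on $m$. This is the step that needs a second chain.

Next apply (\ref{field}) at $(R_1u,\dots,R_wu)$, where $R$ attains the minimum $c_w(p)$. By homogeneity,
\[
u\cdot\varphi(u)>\frac k{c_w(p)}|\varphi(u)|\qquad(|u|=1).
\]
In particular, $k/c_w(p)<1$. Take any $k_0\in(0,k/c_w(p))$. By (\ref{harnack}), Lemma 1 applies to $\varphi$ with $k_0$ in place of $k$, with $N=1$ and $\delta=(k/c_w(p)-k_0)(k/2)^p$. So $C_{T_{1,m}}(p,k_0)$ is bounded in $m$. Lemmas 2(i) and 4 force $k_0\le\beta(p)$. Hence $k\le\beta(p)c_w(p)$.\hfill$\square$

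\textbf{8. Proof of Theorem 3.} Assume (\ref{width}) and use the map $\psi$ satisfying (\ref{sums}) and (\ref{angle}), allowing some chains $J_i$ to be empty. If $|r|=1$, then all $R_i\le1$ and some $R_i\ge w^{-1/2}$. So Lemma 1 applies with
\[
N=\sqrt{\frac w{p-1}},\qquad
\delta=\Big(1-\frac k{\beta(p)c_w(p)}\Big)\frac2p\,w^{-p/2}.
\]
The resulting bound depends only on $p$, $k$ and $w$.

Let $k>\beta(p)c_w(p)$. If $w=1$, then $D_{T_{w,m}}(p,k)$ grows at least exponentially by Lemma 4. If $w\ge2$, it is infinite for large $m$ by Theorem 2(c) and (\ref{equiv}). Lemma 2(i) transfers both conclusions to $C_{T_{w,m}}(p,k)$.

Finally, let $k=\beta(p)c_w(p)$. If $C_{T_{w,m}}(p,k)$ were bounded in $m$, then by Lemma 2(i) and (iv) so would be $D_{T_{w,m}}(p,k_1)$ for some $k_1\in(k,1)$. The preceding paragraph excludes this.\hfill$\square$

\section{Corollaries and applications}

\textbf{1. Moments.} In an \textit{unconstrained $k$-model} we keep (B), replace (A) by $A_t=V_t$, and maximize over $H_2$. As in Proposition 1, there is a unique solution $\bar x$, and the unique multiplier is $q=-\nabla f(\bar x)-b$. Although $b$ and $\nabla f(\cdot,0)$ are bounded, $q$ can have a power tail.

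\textbf{Theorem 4.} \textit{Let $\alpha=\alpha_T(k)$. In every unconstrained $k$-model on $T$ with bounded $b$, the vectors $\bar x$ and $q$ belong to $L_p$ for all $p<\alpha$. If $\alpha<\infty$, there is such a model, with scalar decisions and a quadratic payoff, in which $P(|\bar x|>u)$ and $P(|q|>u)$ are of exact order $u^{-\alpha}$ as $u\to\infty$.}

\textit{Proof.} Let $2\le p<\alpha$. Moving a linear term from $f$ to $b$, we may assume $\nabla f(\cdot,0)=0$. Let $x^{(R)}$ be the solution when each $A_t$ is the ball of radius $R$ about $0$. In that model $x(0)=0$, so (\ref{xbound}) bounds $\|x^{(R)}\|_p$ independently of $R$. Since bounded adapted vectors are dense in $H_2$, the $x^{(R)}$ form a maximizing sequence for the unconstrained problem. By strong concavity, they converge to $\bar x$ in $L_2$. Fatou's lemma gives $\bar x\in L_p$, and hence $q\in L_p$.

If $\alpha<\infty$, then $k\ge\gamma_T(\alpha)$ by Theorem 1. Apply Lemma 3 with $p=\alpha$, and choose a $k$-matrix $Q$ with $QX=Y$. Put
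\begin{equation}
f=-\tfrac12\,a\cdot Qa,\qquad z_t=X_t\chi\{|X^t|>1\},\qquad b^*=\Pi Qz.\label{example}
\end{equation}
We have $|z_t-X_t|\le1$, so $b^*=\Pi Y+\Pi Q(z-X)$ is bounded. Also $z\in H_2$, because $\alpha>2$. Thus $z$ solves the problem with $b=b^*$, and $q=Qz-b^*$. Up to bounded terms, both $|z|$ and $|q|$ lie between $(1-k)\lambda$ and $(1+k)\lambda$.\hfill$\square$

\textbf{2. Continuity in $L_1$.} We return to bounded decisions and to the space in which the multipliers of \cite{EVZ} are constructed.

\textbf{Theorem 5.} \textit{Let $\alpha=\alpha_T(k)$. For every $\theta\in(0,1-1/\alpha)$ there is $C$ such that, in all $k$-models on $T$,}
\[
\|q(b)-q(0)\|_1\le C\|b\|_1^\theta\qquad\text{\textit{whenever }}|b|\le1.
\]
\textit{If $\alpha<\infty$, there are a quadratic $k$-model on $T$ with $A_t=[-1,1]$ and a number $c>0$ with the following property. For every small $\varepsilon>0$, some $b$ with $|b|\le1$ and $\|b\|_1\le\varepsilon$ satisfies}
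\[
\|q(b)-q(0)\|_1\ge c\,\varepsilon^{1-1/\alpha}.
\]

\textit{Proof.} Choose $p\in(\alpha',2]$ with $1/p\ge\theta$. The first assertion follows from Theorem 1, since $\|b\|_p\le\|b\|_1^{1/p}\le\|b\|_1^\theta$.

For the second, use the example (\ref{example}). Implied constants below do not depend on $\varepsilon$. Let $g=r\chi\{\lambda>\varepsilon^{-1/\alpha}\}$ and $h=\Lambda^{-1}\Pi g\in H_2$. Then $\|g\|_1=\|g\|_2^2=\varepsilon$ and $\|h\|_2^2\lesssim\varepsilon$. As in (\ref{dual}),
\[
Eb^*\cdot h=Ez\cdot g\ge\big(\varepsilon^{-1/\alpha}-\sqrt{|T|}\big)\varepsilon.
\]
Since $b^*$ is bounded, $\|h\|_1\gtrsim\varepsilon^{1-1/\alpha}$ for small $\varepsilon$.

Put $\hat h_t=h_t\chi\{|h_t|\le1\}$. Then $\|h-\hat h\|_1\le\|h\|_2^2\lesssim\varepsilon$. Hence the vector
\[
\hat b=\Pi Q\hat h=\Pi g-\Pi Q(h-\hat h)
\]
satisfies $|\hat b|\le N$ and $\|\hat b\|_1\le N\varepsilon$ for some constant $N\ge2$. Take $b=\hat b/N$. As in (\ref{realize}), $q(0)=0$, the solution $x(b)=\hat h/N$ is interior, and $q(b)=(Q\hat h-\hat b)/N$. Therefore
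\[
N\|q(b)\|_1\ge(1-k)\|\hat h\|_1-N\varepsilon\gtrsim\varepsilon^{1-1/\alpha}
\]
for small $\varepsilon$.\hfill$\square$

Thus $1-1/\alpha$ is the critical H\"older exponent. We do not decide whether the upper bound holds at this exponent itself.

\textbf{3. Wide teams.} Since $c_2(p)<1$ for $p\ne2$, Theorem 2 shows that chains are the only orders with $\alpha_T(k)=\infty$ for every $k$. For width $w\ge3$, substitute $R_1=1$ and $R_2=\dots=R_w=(w-1)^{-1/p}$ into the definition of $c_w(p)$. This gives $c_w(p)\le1/\cosh\big((\frac12-\frac1p)\log(w-1)\big)$, and hence
\[
\frac12-\frac1{\alpha_T(k)}\le\frac{\operatorname{arcosh}(1/k)}{\log(w-1)}.
\]
For any fixed $K>1$, the range of stability therefore shrinks to the classical exponent $2$ as the width grows. The critical H\"older exponent in $L_1$ tends to $1/2$.

\textbf{4. No-regret insurance.} In the insurance scheme of \cite{EKM} and \cite[Section 4]{EVZ}, the organizer's total net payment is $q\cdot\bar x$. In the example (\ref{example}) it equals $z\cdot Qz-b^*\cdot z$, which is of order $\lambda^2$ for large $\lambda$. By Theorem 4, the payment has finite variance in all unconstrained $k$-models on $T$ if and only if $\alpha_T(k)>4$. So the exponent $p=4$ is of particular interest.

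For $0<u\le1$, the angle between $(1,u)$ and $(1,u^3)$ has tangent $d/(d^2+2)$, where $d=1/u-u$. Its maximum is $1/(2\sqrt2)$, so $c_2(4)=2\sqrt2/3$. Also $\beta(4)=\sqrt3/2$. Theorems 1--3 give the following necessary and sufficient conditions for (\ref{stab}) with $p=4$.

\begin{center}
\begin{tabular}{lll}
\hline
Decision makers & Constant & Condition\\
\hline
one & for a fixed horizon & any $K$\\
one & for all horizons at once & $K<7+4\sqrt3$\\
two, static & for the single period & $K<17+12\sqrt2$\\
two, sharing after each period & for a fixed horizon & $K<17+12\sqrt2$\\
two, without sharing & for all horizons at once & $K<5+2\sqrt6$\\
\hline
\end{tabular}
\end{center}

For instance, let $K=10>5+2\sqrt6$. If two decision makers pool their information after each period, the payment has finite variance at every horizon. If they do not, there is a model with a finite horizon in which its variance is infinite.

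\section{Appendix: Facts used in the proofs}

\textbf{1.} Dilworth's theorem \cite{Dilworth} states that a finite order of width $w$ can be partitioned into $w$ chains. Stein's inequality \cite[Chapter IV]{Stein} states that for $1<p<\infty$ there is $S_p$ such that
\[
\Big\|\Big(\sum_n|E(h_n\mid\mathcal G_n)|^2\Big)^{1/2}\Big\|_p\le S_p\Big\|\Big(\sum_n|h_n|^2\Big)^{1/2}\Big\|_p
\]
for every filtration $(\mathcal G_n)$ and all real $h_n\in L_p$. Applying it to the functions $|y_t|$ along each chain, we obtain the following.

\begin{itemize}
\item[\textbf{(FA1)}] If $T$ has width at most $w$, then $\|\Pi y\|_p\le wS_p\|y\|_p$.
\end{itemize}

\textbf{2.} The next fact is a case of the method of continuity, see Gilbarg and Trudinger \cite[Theorem 5.2]{GT}.

\begin{itemize}
\item[\textbf{(FA2)}] Let $\Lambda$ be a bounded linear operator on a Banach space, and let $D<\infty$. If $\|h\|\le D\|(1-\theta)h+\theta\Lambda h\|$ for all $h$ and all $\theta\in[0,1]$, then $\Lambda$ is invertible and $\|\Lambda^{-1}\|\le D$.

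\item[\textbf{(FA3)}] Let $Z$ be a non-empty compact metric space. If a linear subspace of $C(Z)$ contains no strictly positive function, then some probability measure on $Z$ annihilates it.
\end{itemize}

\textit{Proof of (FA3).} Separate the subspace from the open convex cone of strictly positive functions. The separating functional is non-zero and positive, and it vanishes on the subspace. Apply the Riesz representation theorem and normalize.\hfill$\square$

\textbf{3.} The last fact turns a pair of vectors into a quadratic payoff.

\begin{itemize}
\item[\textbf{(FA4)}] If random vectors $y,z$ in $\mathbb R^T$ satisfy $|y-z|\le k|z|$, then $y=Qz$ for some $k$-matrix $Q$.
\end{itemize}

\textit{Proof.} Where $y=z$, put $Q=I$. Elsewhere $z\ne0$. Let $U$ be the reflection in a hyperplane that exchanges the unit vectors $z/|z|$ and $(y-z)/|y-z|$, or the identity if they coincide. Put $Q=I+(|y-z|/|z|)U$. This matrix is symmetric and is a Borel function of $(y,z)$.\hfill$\square$

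\end{document}
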